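# Optimal Sensor Redundancy in Two-Stage Dynamic Thermal Rating Placement with a Fixed Number of Failure Chains

Claude

*Autonomous unpublished manuscript*

**Abstract—** Dynamic thermal rating (DTR) sensors can be placed with redundancy and then switched on according to the system state. If the resulting two-stage objective were submodular, placing $O(\log(1/\varepsilon))$ times the budget would recover a $1-\varepsilon$ fraction of the optimal risk mitigation. This holds with one failure chain per state. We show that a second chain changes the answer, and we determine the new rate. Suppose that each state has $D$ chains and operates at most $k$ sensors, and that each sensor multiplies each chain probability by a given factor in $[0,1]$. For fixed $k,D\ge2$, and unless NP = RP, the least redundancy with which a randomized polynomial-time algorithm attains expected ratio $1-\varepsilon$ is

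$$\Theta_{k,D}\Big(\varepsilon^{-\frac{k-1}{k}\max\{1,\frac{D-1}{2}\}}\Big).$$

The bounds match without logarithmic factors. The same rate holds for error measured against the baseline risk when bounded factors above one, which express the Braess paradox, are allowed.

## I. Introduction

Cascading failures spread through overloaded transmission lines. DTR sensors lower this risk by revealing capacity that static ratings leave unused. Since the useful lines depend on the system state, Long, Liu, Ren, Yin, Liu and Hou [1] proposed to install more sensors than any one state needs and to choose a separate operation schedule for each state.

Their model is an instance of two-stage submodular optimization (TSSO), introduced by Balkanski et al. [2]. For TSSO, a ratio approaching $1-1/e$ is available when the operating budget is large [2], and replacement greedy gives $(1-e^{-2})/2$ [3]. Later work treats several matroid constraints [4] and bounded curvature [5]. Long et al. argue that the Markov structure of failure chains makes the total objective submodular. They state a guarantee of $1-\kappa/e$ plus an instance-dependent error term, where $\kappa$ is their separate curvature, and they emphasize the prospect of guarantees close to one.

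This paper asks how many sensors such a guarantee costs. For a monotone submodular objective, greedy selection with $K$ times the budget has ratio $1-e^{-K}$ [6]; see [7] for a systematic study of such trade-offs. For general TSSO the outlook is much worse. Kuhnle [8] proves a query lower bound showing that retaining more elements need not lift the ratio above $1-1/e$. The explicit risk functions of [1] are not settled by either result. The submodularity proof in [1] assumes that the risk of a state is a single product over the operating sensors, whereas the risk model is a sum of such products, one for each failure chain.

Let $k$ be the operating budget and $D$ the number of chains per state. For $k,D\ge 2$, define

$$\sigma=\min\Big\{1,\frac{2}{D-1}\Big\},\qquad \gamma=\gamma(k,D)=\frac{k}{k-1}\,\sigma. \tag{1}$$

For fixed $k$ and $D$, with the chain data given as input, the contributions are as follows.

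1) For every fixed $K$, it is NP-hard to reduce the loss below $c_kK^{-\gamma}$ using $K$ times the placement budget (Theorem 1). Thus two chains already rule out exponential convergence. With one additional chain, a polynomial lower bound persists under any fixed positive bound on curvature (Corollary 1).

2) Independent rounding of a linear program has expected relative loss $O_{k,D}(K^{-\gamma})$ when no sensor increases a chain probability (Theorem 2). Hence the exponent is exact.

3) When sensors may increase chain probabilities by bounded factors, the same exponent is optimal for loss measured against the baseline risk (Theorem 2 and Corollary 2).

To our knowledge, neither bound was previously known. Several of the tools have earlier sources. The reduction uses random colorings of labels in the manner of Feige [9], and a simple form of fortification [10], [11]. The analysis of the algorithm is closest to Eckstein and Nutz [12], who approximate transport plans with second-order error using quantization and Minty's parametrization [13]. Their multi-marginal estimate takes the quantization rate of a plan as input. Here an arbitrary distribution of schedules is resampled one sensor at a time, in dimension $D-1$, without ever repeating a sensor. The exponent $(D-1)/2$ is familiar from the approximation of convex bodies [14].

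## II. Preliminaries

### A. Submodularity and curvature

**Definition 1.** Write $f(e\mid S)=f(S\cup\{e\})-f(S)$. A set function $f$ on a ground set $S_{\rm L}$ is *submodular* if $f(e\mid S)\ge f(e\mid S')$ whenever $S\subseteq S'$ and $e\notin S'$.

**Definition 2.** The *curvature* of a monotone submodular function with $f(\emptyset)=0$ is

$$1-\min_{e:\,f(\{e\})>0}\frac{f(e\mid S_{\rm L}\setminus\{e\})}{f(\{e\})}.$$

The separate curvatures of [1] replace $S_{\rm L}$ by a block of a partition. By submodularity, they do not exceed the curvature.

### B. Known results

A *Label Cover* instance is a biregular bipartite graph with sides $A,B$ and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ on every edge. A labeling satisfies the edge $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$.

**Lemma 1** ([15], [16]; see [9] for regularity). For every $\zeta>0$, there are finite alphabets for which it is NP-hard to distinguish the following cases.

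- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a $\zeta$ fraction of the edges.

**Lemma 2** (Janson [17]). Let $R$ contain the elements of a finite set independently. Let $(B_\alpha)$ be a nonempty finite family of nonempty sets, with weights $a_\alpha>0$ and $\Pr(B_\alpha\subseteq R)>0$. Put

$$\mu=\sum_\alpha a_\alpha\Pr(B_\alpha\subseteq R),\qquad \bar\Delta=\sum_{\alpha,\beta:\,B_\alpha\cap B_\beta\ne\emptyset}a_\alpha a_\beta\Pr(B_\alpha\cup B_\beta\subseteq R),$$

where the second sum is over ordered pairs and includes $\alpha=\beta$. Then $R$ contains none of the sets with probability at most $\exp(-\mu^2/(2\bar\Delta))$.

The usual statement has unit weights. Repeating sets gives integer weights, and scaling and continuity give the form above.

**Lemma 3** ([18]). For every $n\ge1$, there are a surjection $\Phi:[0,1]\to[0,1]^n$ and a constant $L_n$ such that $\|\Phi(s)-\Phi(t)\|_2\le L_n|s-t|^{1/n}$.

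## III. Dynamic Thermal Rating-Based Risk Mitigation Model

### A. Modeling of risk mitigation

Let $S_{\rm L}$ be the set of lines, and let there be $m$ system states. In state $i$, chain $d\in\{1,\dots,D\}$ contributes baseline risk $w_{id}\ge0$. Operating a sensor on line $e$ multiplies this contribution by $r_{id}(e)\ge0$. The mitigation obtained from a set $T$ is

$$f_i(T)=\sum_{d=1}^D w_{id}\Big(1-\prod_{e\in T}r_{id}(e)\Big). \tag{2}$$

The products are the sampling weights of [1], and (2) is their difference $RiskW_\emptyset-RiskW_T$. We omit their additional Braess indicator, which depends on the previously selected set. The weights and multipliers are arbitrary rational inputs, and we do not require them to come from a particular power-flow model.

Unless stated otherwise, all multipliers lie in $[0,1]$. Each $f_i$ is then monotone and submodular. Multipliers above one express the Braess paradox and are treated in Section V.

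### B. Construction of TSSO with redundancy

State $i$ has an operating budget $k_i$ with $1\le k_i\le k$. A *schedule* for this state is a set of at most $k_i$ lines. For a placement budget $\ell\ge1$, define

$$h_i(S)=\max_{T\subseteq S,\ |T|\le k_i}f_i(T),\qquad F(S)=\frac1m\sum_{i=1}^m h_i(S),\qquad \mathrm{OPT}=\max_{|S|\le\ell}F(S).$$

For an integer $K\ge1$, an algorithm has *redundancy $K$* if it always returns at most $K\ell$ lines. Its value is compared with OPT, which uses $\ell$ lines. For fixed $k$, the function $F$ and the optimal schedules within a given placement can be computed in polynomial time.

The following proposition records the cases in which submodularity applies. The case $D=1$ is the cardinality case of [1, Theorem A1].

**Proposition 1.** If $D=1$ or $k=1$, then $F$ is monotone and submodular, and greedy selection with redundancy $K$ has ratio at least $1-e^{-K}$.

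**Proof:** If $k=1$, each $h_i$ is a maximum of singleton values, which is submodular.

If $D=1$, list the $k_i$ smallest multipliers in $S$, padding with ones. Let $y(S)$ be their product and $r^*(S)$ the largest of them. The marginal gain of $e$ is

$$w_{i1}\,y(S)\big(1-r_{i1}(e)/r^*(S)\big)^+,$$

interpreted as zero if $y(S)=0$. Both $y(S)$ and $r^*(S)$ are nonincreasing in $S$, so the gain is too.

In both cases, each greedy step closes at least a $1/\ell$ fraction of the remaining gap to OPT [6]. $\square$

## IV. Lower Bound on Sensor Redundancy

Fix $k,D\ge2$ and $K\ge1$. We first construct chains on which a schedule receives a bonus only if all $k$ of its lines match. We then construct states in which matching lines are hard to place.

### A. Construction of failure chains

Let $N_0\ge1$ be an integer, and set

$$\delta=\frac1{4k^2},\qquad Q=\Big\lceil128(N_0+1)^{1/(D-1)}\Big\rceil,\qquad \eta=\frac{\delta^2}{2Q^2}\ge\frac{\delta^2}{2\cdot257^2}\,N_0^{-2/(D-1)}. \tag{3}$$

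**Lemma 4.** There are rational vectors $P^0,\dots,P^{N_0}\in[1-\delta,1+\delta]^D$, each with coordinate sum $D$, such that $\|P^t-P^{t'}\|_1\ge D\delta/Q$ for $t\ne t'$.

**Proof:** At least $Q^{D-1}/D$ vectors in $\{0,\dots,Q-1\}^D$ have the same coordinate mean $\bar z$. An $\ell_1$ ball of radius $D$ around an integer vector contains at most $2^D\binom{2D}{D}\le8^D$ integer vectors. Greedy packing therefore finds at least

$$\frac{Q^{D-1}}{D\,8^D}\ge(Q/128)^{D-1}\ge N_0+1$$

vectors $z^t$ with mean $\bar z$ and pairwise distance greater than $D$. Take $P^t_d=1+\delta(z^t_d-\bar z)/Q$. $\square$

A line will have a *role* $j\in\{1,\dots,k\}$ and a *type* $t\in\{0,\dots,N_0\}$. Define

$$s_j=k(k+1)^j-\sum_{i=1}^k(k+1)^i,\qquad \rho=2^{-1-\max_j|s_j|}.$$

Let $\chi_d=1$ on $\lfloor D/2\rfloor$ chains, $\chi_d=-1$ on another $\lfloor D/2\rfloor$ chains, and $\chi_d=0$ on the remaining chain if there is one. Every chain has weight $1/D$. A line of role $j$ and type $t$ has multipliers

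$$r_d=\rho\,2^{s_j\chi_d}\cdot
\begin{cases}
(P^t_d)^k,& j=1,\ t\ge1,\\
(1+\eta)(P^0_d)^k,& j=1,\ t=0,\\
1/P^t_d,& j\ge2.
\end{cases} \tag{4}$$

The last factor lies in $[(1-\delta)^k,2]$, so $0<r_d\le1$.

Call a collection of lines *perfect* if it consists of one line of each role, all of the same nonzero type. Write $y(T)=\frac1D\sum_d\prod_{e\in T}r_d(e)$ for the residual risk.

**Lemma 5.** A perfect collection has $y(T)=\rho^k$. Every other collection of at most $k$ lines has $y(T)\ge(1+\eta)\rho^k$. Equality holds if there is one line of each role and all have type zero.

**Proof:** Adding lines of type zero cannot increase $y$ or create a perfect collection. We may therefore assume that there are exactly $k$ lines. Let $n_j$ of them have role $j$. Then

$$s:=\sum_j n_js_j=k\Big(\sum_j n_j(k+1)^j-\sum_j(k+1)^j\Big).$$

By uniqueness of expansions in base $k+1$, we have $s=0$ exactly when every $n_j=1$.

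If $s\ne0$, then $|s|\ge2$. At least two thirds of the chains have nonzero $\chi_d$, with the two signs equally frequent. The average of $2^{s\chi_d}$ is therefore at least $1+\frac23\cdot\frac98=\frac74$. Hence

$$y(T)\ge\tfrac74(1-\delta)^{k^2}\rho^k\ge\tfrac{21}{16}\rho^k\ge(1+\eta)\rho^k.$$

If $s=0$, let $t_j$ be the type in role $j$, and let $p^j=P^{t_j}/D$, which is a probability vector. Put $\theta=1+\eta$ if $t_1=0$, and $\theta=1$ otherwise. Then

$$\frac{y(T)}{\theta\rho^k}
=\sum_d p^1_d\prod_{j=2}^k\frac{p^1_d}{p^j_d}
\ge\exp\Big(\sum_{j=2}^k\sum_d p^1_d\ln\frac{p^1_d}{p^j_d}\Big)
\ge1+\frac12\sum_{j=2}^k\|p^1-p^j\|_1^2.$$

The two inequalities are Jensen's and Pinsker's. If the types are not all equal, the last expression is at least $1+\eta$ by Lemma 4. If they are all equal, the first identity gives $y(T)=\theta\rho^k$. $\square$

### B. Construction of system states

Choose

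$$N=\Big\lceil(4K^k)^{1/(k-1)}\Big\rceil,\qquad L=(8kN)^2,\qquad \zeta=\frac1{8k^2N^3}.$$

Set $N_0=1$ if $D=2$, and $N_0=N$ if $D\ge3$. Take a Label Cover instance from Lemma 1.

The lines are the triples $(j,\mathbf a,\alpha)$ with $j\in\{1,\dots,k\}$, $\mathbf a\in A^L$ and $\alpha\in\Sigma_A^L$. Thus a line proposes labels for a tuple of vertices. The placement budget is $\ell=k|A|^L$, and every operating budget is $k$. A state is generated as follows.

1. Choose a uniform vertex $b\in B$ and a uniform coloring $g:\Sigma_B\to\{1,\dots,N\}$.
2. Independently for each role $j$, choose a uniform neighbor $a_j$ of $b$, a uniform position $q_j\in\{1,\dots,L\}$, and a uniform tuple $\mathbf a_j\in A^L$ subject to $\mathbf a_j(q_j)=a_j$.
3. Declare the lines $(j,\mathbf a_j,\alpha)$ *active*. Such a line has role $j$ and color $c=g(\pi_{a_jb}(\alpha(q_j)))$. Its type is $c$ if $c\le N_0$, and zero otherwise.

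Active lines have the multipliers (4). All other lines have every multiplier equal to one. The outcomes are equally likely and polynomial in number, and we include one state for each outcome.

**Lemma 6.** In the NO case, let $|S|\le K\ell$ and fix a color $c$. The probability that $S$ contains an active line of color $c$ in every role is at most $1/(2N)$.

**Proof:** Define

$$S_j(\mathbf a)=\{\alpha:(j,\mathbf a,\alpha)\in S\},\qquad \phi_j(\mathbf a)=\min\{1,|S_j(\mathbf a)|/N\}.$$

In a given state, let $\Pi_j=\{\pi_{a_jb}(\alpha(q_j)):\alpha\in S_j(\mathbf a_j)\}$. Call role $j$ *short* if $|S_j(\mathbf a_j)|\le N$. Two distinct short roles *clash* if their sets $\Pi_j$ intersect.

We first bound the probability of a clash. Fix $j\ne j'$ and build a random labeling as follows.

- For each $a\in A$, choose a uniform position $q$ and a uniform tuple with $\mathbf a(q)=a$. Choose $\alpha$ uniformly from $S_j(\mathbf a)$, and give $a$ the label $\alpha(q)$.
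- For each $b\in B$, choose $(a',q',\mathbf a')$ as in step 2. Choose $\alpha'$ uniformly from $S_{j'}(\mathbf a')$, and give $b$ the label $\pi_{a'b}(\alpha'(q'))$.

When a list is empty, use any label. On a uniform edge, these choices have the same law as roles $j,j'$ of a random state. Given a clash, the edge is satisfied with probability at least $N^{-2}$. Thus roles $j,j'$ clash with probability at most $N^2\zeta$, and some pair clashes with probability at most $1/(8N)$.

Now fix all choices except $g$, and suppose that there is no clash. The events $c\in g(\Pi_j)$ for the short roles are independent, and every other role has $\phi_j(\mathbf a_j)=1$. The event in the lemma therefore has conditional probability at most $\prod_j\phi_j(\mathbf a_j)$.

It remains to average this product. Let $\psi_j(b)=\mathbb E[\phi_j(\mathbf a_j)\mid b]$, and let $\bar\phi_j$ be its mean. By biregularity, $\mathbf a_j$ is uniform on $A^L$. Hence $\sum_j\bar\phi_j\le kK/N$, and so $\prod_j\bar\phi_j\le(K/N)^k$. For uniform $\mathbf a\in A^L$,

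$$\operatorname{Var}(\psi_j)\le\frac1L\sum_{q=1}^L\operatorname{Var}\big(\mathbb E[\phi_j(\mathbf a)\mid\mathbf a(q)]\big)\le\frac{\operatorname{Var}(\phi_j)}L\le\frac1L.$$

The first inequality is Jensen's. The second holds because the centered conditional expectations are projections of $\phi_j$ onto mutually orthogonal subspaces. The roles are independent given $b$, and $0\le\psi_j\le1$. Therefore

$$\mathbb E\prod_j\phi_j(\mathbf a_j)=\mathbb E\prod_j\psi_j(b)\le\Big(\frac KN\Big)^k+\frac{k}{\sqrt L}\le\frac1{4N}+\frac1{8N}.$$

Adding the clash probability completes the proof. $\square$

**Theorem 1.** For every $k\ge2$ there is $c_k>0$ with the following property. For all fixed integers $D\ge2$ and $K\ge1$, there is $v^*\in(0,1)$ such that it is NP-hard to distinguish:

- $\mathrm{OPT}\ge v^*$;
- $F(S)\le v^*-c_kK^{-\gamma}$ for every $S$ with $|S|\le K\ell$.

This holds with all chain weights equal to $1/D$ and all multipliers in $(0,1]$. Unless NP = RP, no randomized polynomial-time algorithm with redundancy $K$ has expected ratio $1-\frac12c_kK^{-\gamma}$.

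**Proof:** Put $v^*=1-(1+\eta)\rho^k+\eta\rho^kN_0/N$.

In the YES case, fix a satisfying labeling. For every $j$ and $\mathbf a$, place the line that carries the labels of $\mathbf a$. This uses $\ell$ lines. In each state, the placement has one active line per role, and these lines share a uniformly distributed color. By Lemma 5, its value is $v^*$.

In the NO case, Lemma 6 shows that $S$ contains a perfect collection in at most an $N_0/(2N)$ fraction of the states. Lemma 5 then gives

$$F(S)\le v^*-\frac{\eta\rho^kN_0}{2N}.$$

By (3) and the choice of $N_0$, the gap is at least $N^{-\sigma}$ times a positive constant depending only on $k$. Since $N\le5K^{k/(k-1)}$, it is at least $c_kK^{-\gamma}$.

Finally, $F\le1$. On a YES instance, an algorithm with the stated expected ratio would exceed the NO bound with probability bounded away from zero. Evaluating its output and repeating would give an RP algorithm for Label Cover. $\square$

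Small curvature does not restore exponential convergence.

**Corollary 1.** Fix $k\ge2$, $D\ge3$, $K\ge1$ and a rational $\kappa\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm with redundancy $K$ has expected ratio

$$1-\frac{\kappa c_k}{6k}K^{-\gamma(k,D-1)},$$

even when every sub-function has curvature at most $\kappa$.

**Proof:** Apply Theorem 1 with $D-1$ chains, and let $\xi=\kappa/(2|S_{\rm L}|)$. Add to every state a chain of weight $2/(\kappa\xi)$ on which all lines have multiplier $1-\xi$.

Every marginal gain is now at least $(2/\kappa)(1-\kappa/2)$, and every singleton value is at most $2/\kappa+1$. The curvature is therefore at most $\kappa$. The new chain adds the same amount to all schedules of size $k$, and less to smaller schedules. The additive gap is preserved, while all values are at most $1+2k/\kappa\le3k/\kappa$. The last step of the proof of Theorem 1 now applies. $\square$

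## V. Redundant Placement Solving Algorithm

### A. Solving algorithm design

The algorithm uses the standard configuration relaxation, with a variable $z_{iT}$ for each schedule $T$ of each state $i$:

$$\begin{aligned}
\max\quad&\frac1m\sum_{i,T}z_{iT}f_i(T)\\
\text{s.t.}\quad&\sum_Tz_{iT}=1\quad\forall i,\qquad \sum_{T\ni e}z_{iT}\le x_e\quad\forall i,e,\\
&\sum_ex_e\le\ell,\qquad 0\le x_e\le1,\qquad z_{iT}\ge0.
\end{aligned} \tag{5}$$

Its value is at least OPT, and its size is polynomial for fixed $k$.

**Algorithm 1.** Redundant DTR placement.

1. Solve (5), and put $\bar K=K/2$.
2. Include each line $e$ in $R$ independently with probability $p_e=\min\{1,\bar Kx_e\}$.
3. Return $S=R$ if $|R|\le K\ell$, and $S=\emptyset$ otherwise. In each state, operate the best schedule contained in $S$.

### B. Performance analysis

A schedule used by the linear program may be very unlikely to survive rounding. We show that its lines can be recombined with lines from other schedules at a small loss.

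Fix a state and drop its index. Allow multipliers in $[0,W]$, where $W\ge1$. The constants $C_1,C_2,\dots$ are at least one and depend only on $k$ and $D$.

**Lemma 7.** Let $O$ be a random schedule with $\Pr(e\in O)\le x_e$. Suppose that $U>0$ and $w_d|1-r_d(e)|\le U$ for every chain $d$ and every line $e$ that can occur in $O$. For every real $M\ge1$, there is a random schedule $T_M$ such that

$$\mathbb Ef(T_M)\ge\mathbb Ef(O)-C_2UW^{k-1}M^{-\sigma} \tag{6}$$

and, for every nonempty set $J$ of lines,

$$\Pr(J\subseteq T_M)\le2^kM^{|J|-1}\prod_{e\in J}x_e. \tag{7}$$

**Proof:** Write $O$ as a tuple $(X_1,X_2,\dots)$ whose length is the operating budget. Fill unused positions with an empty symbol $\bot$, whose multipliers are one.

Process the positions from left to right. At position $j$, let $X=X_j$, and let $Y$ be the current tuple of all other entries. The value of the schedule is

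$$f(Y)+UW^{k-1}\langle u(X),b(Y)\rangle,$$

where

$$u_d(X)=\frac{w_d(1-r_d(X))}{U},\qquad b_d(Y)=W^{1-k}\prod_{e\in Y}r_d(e).$$

Replace $X$ by the variable $X'$ of Lemma A1 in the Appendix. This preserves the law of $Y$, keeps the lines distinct, and loses at most $C_1UW^{k-1}M^{-\sigma}$ in expectation. Summing over the positions gives (6) with $C_2=kC_1$.

When position $j$ is processed, its entry still has its original law. Consider positions $j_1<\dots<j_s$. Apply the unconditional bound of Lemma A1(b) at $j_1$ and the conditional bound at each later position. The final tuple has lines $e_1,\dots,e_s$ in these positions with probability at most

$$2^sM^{s-1}\prod_{t=1}^s\Pr(X_{j_t}=e_t).$$

Sum over all assignments of positions to the lines of $J$, and use $\sum_j\Pr(X_j=e)\le x_e$. This gives (7). $\square$

Put $a_k=2^{2k+1}$ and

$$\Lambda(M)=\frac1{a_k}\min\Big\{\bar K,\frac{\bar K^k}{M^{k-1}}\Big\}.$$

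**Lemma 8.** If a random schedule $T_M$ satisfies (7), then for every real $t$,

$$\Pr(h(R)\le t)\le\exp\big(-\Lambda(M)\Pr(f(T_M)>t)\big).$$

**Proof:** Let $\nu$ be the law of $T_M$, and let $\mathcal A=\{T:\nu(T)>0,\ f(T)>t\}$. For $T\in\mathcal A$, put $T^\circ=\{e\in T:p_e<1\}$. The claim is immediate if $\mathcal A$ is empty or some $T^\circ$ is empty.

Otherwise, apply Lemma 2 to the sets $T^\circ$ with weights $\nu(T)/\prod_{e\in T^\circ}p_e$. The denominators are positive by (7). We obtain $\mu=\nu(\mathcal A)$ and

$$\bar\Delta\le\sum_{T\in\mathcal A}\nu(T)\sum_{\emptyset\ne J\subseteq T^\circ}\frac{\Pr(J\subseteq T_M)}{\prod_{e\in J}\bar Kx_e}
\le4^k\mu\max_{1\le s\le k}\frac{M^{s-1}}{\bar K^s}.$$

The maximum is attained at $s=1$ or $s=k$. Thus $\mu^2/(2\bar\Delta)\ge\Lambda(M)\mu$. $\square$

The next lemma offsets the shortfall of $h(R)$ below its target by its surplus above the target. A different value of $M$ is used for each size of shortfall, which avoids a logarithmic loss.

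**Lemma 9.** Let $v=\sum_Tz_Tf(T)$, and suppose that $\bar K\ge8a_k$. Then

$$\mathbb Eh(R)\ge v-C_4VK^{-\gamma}$$

holds with $V=W^k\sum_dw_d$. If $W=1$, it also holds with $V=v$.

**Proof:** Since $h\ge0$, we may assume $v>0$. In both cases $v\le V$. Let $O$ have law $z$, and define the surplus $G=\mathbb E(h(R)-v)^+$.

*Step 1: bounding the effect of one line.* We find a random schedule $O'\subseteq O$ with $\mathbb Ef(O')\ge v-G/4$ to which Lemma 7 applies with $UW^{k-1}\le32kV$. For the first choice of $V$, take $O'=O$ and $U=W\sum_dw_d$.

For $W=1$ and $V=v$, call a line *large* if $f(\{e\})>32kv$. Put $y_e=\Pr(e\in O)$. Monotonicity gives $\sum_ey_ef(\{e\})\le kv$, so

$$\sum_{e\text{ large}}y_e\le\frac1{32}.$$

For large lines, $16y_e\le p_e$. We can therefore couple $R$ to contain a set $R'$ that includes each large line independently with probability $16y_e$. For each large $e$, the event $R'=\{e\}$ has probability at least $8y_e$. On this event, $h(R)-v\ge f(\{e\})/2$. The events are disjoint, so

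$$G\ge4\sum_{e\text{ large}}y_ef(\{e\}).$$

Delete the large lines from $O$ to obtain $O'$. Subadditivity gives $\mathbb Ef(O')\ge v-G/4$, and we may take $U=32kv$.

In both cases, Lemma 7 supplies schedules satisfying (7) and

$$\mathbb Ef(T_M)\ge v-\tfrac14G-\tfrac14C_3VM^{-\sigma},\qquad C_3=128kC_2. \tag{8}$$

*Step 2: bounding the lower tail.* Put $s_0=C_3V\bar K^{-\gamma}$. Consider any $s$ with $\max\{G,8a_ks_0\}\le s\le v$, and choose $M=(C_3V/s)^{1/\sigma}\ge1$. By (1),

$$\frac{\bar K^k}{M^{k-1}}=(s/s_0)^{(k-1)/\sigma}\ge s/s_0.$$

Consequently $\Lambda(M)\ge8$. Also, (8) gives $\mathbb Ef(T_M)\ge v-s/2$.

For $t\ge v+2s$, Markov's inequality gives $\Pr(h(R)>t)\le1/2$. Since $-\ln(1-p)\le2p$ for $0\le p\le1/2$, Lemma 8 implies

$$\Lambda(M)\Pr(f(T_M)>t)\le2\Pr(h(R)>t).$$

Integrating over these $t$ yields $\mathbb E(f(T_M)-v-2s)^+\le G/4\le s/4$. Hence

$$\frac s2\le\mathbb E\big[f(T_M)-(v-s)\big]\le3s\Pr(f(T_M)>v-s)+\frac s4.$$

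The probability on the right is therefore at least $1/12$. A second application of Lemma 8 gives

$$\Pr(h(R)\le v-s)\le e^{-\bar K/(12a_k)}+e^{-s/(12a_ks_0)}.$$

*Step 3: integration.* For $s<\max\{G,8a_ks_0\}$, bound the probability by one. Integrating over $0\le s\le v$, we get

$$\mathbb E(v-h(R))^+\le G+20a_ks_0+ve^{-\bar K/(12a_k)}.$$

Now $\mathbb Eh(R)=v+G-\mathbb E(v-h(R))^+$, so $G$ cancels. Both remaining error terms are $O_{k,D}(VK^{-\gamma})$. $\square$

**Theorem 2.** Fix $k,D\ge2$. There is $C=C(k,D)$ such that, for every integer $K\ge1$, Algorithm 1 runs in polynomial time, places at most $K\ell$ sensors, and has the following guarantees.

(a) If all multipliers lie in $[0,1]$, then

$$\mathbb EF(S)\ge(1-CK^{-\gamma})\,\mathrm{OPT}.$$

(b) If all multipliers lie in $[0,W]$ with $W\ge1$, and $\bar w=\frac1m\sum_{i,d}w_{id}$ is the mean baseline risk, then

$$\mathbb EF(S)\ge\mathrm{OPT}-CW^kK^{-\gamma}\,\bar w.$$

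**Proof:** Since $F\ge0$ and $\mathrm{OPT}\le\bar w$, both claims hold for bounded $K$ once $C$ is large enough. We may thus assume that $\bar K\ge8a_k$ and $C_4K^{-\gamma}\le1$. Averaging Lemma 9 over the states proves both inequalities for $R$ in place of $S$.

It remains to account for step 3 of the algorithm. We have $\mathbb E|R|\le K\ell/2$, so the Chernoff bound gives $\Pr(|R|\ge K\ell)\le e^{-K/6}$. In case (b), $F\le\bar w$, and the additional loss is at most $e^{-K/6}\bar w$.

In case (a), $F$ is subadditive. Splitting $R$ into sets of size at most $\ell$ shows that $F(R)\le2|R|\,\mathrm{OPT}/\ell$ whenever $|R|>K\ell$. Moreover,

$$\mathbb E\big[|R|\,\mathbf 1_{|R|>K\ell}\big]=\sum_ep_e\Pr\big(|R\setminus\{e\}|\ge K\ell\big)\le\frac{K\ell}2e^{-K/6}.$$

The additional loss is at most $Ke^{-K/6}\,\mathrm{OPT}$. Enlarging $C$ absorbs both losses. $\square$

**Corollary 2.** Fix $k,D\ge2$, and assume NP $\ne$ RP. For multipliers in $[0,1]$, the least redundancy with which a randomized polynomial-time algorithm attains expected ratio $1-\varepsilon$ is $\Theta_{k,D}(\varepsilon^{-1/\gamma})$ as $\varepsilon\to0$. For multipliers in $[0,W]$ with fixed $W\ge1$, the least redundancy for expected additive loss $\varepsilon\bar w$ is $\Theta_{k,D,W}(\varepsilon^{-1/\gamma})$.

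**Proof:** Combine Theorems 1 and 2. The instances of Theorem 1 have $\bar w=1$, so they give both lower bounds. $\square$

## VI. Case Studies

### A. Effect of a second failure chain

The loss of submodularity is visible with four lines. Take one state, $k=2$, and two chains of weight one. Let the multiplier vectors be

$$r(1)=r(2)=(\tfrac12,\tfrac12),\qquad r(3)=(0,1),\qquad r(4)=(1,0).$$

Then

$$F(\{1,2\})=F(\{1,2,3\})=F(\{1,2,4\})=\tfrac32,\qquad F(\{1,2,3,4\})=2.$$

Line 4 adds nothing to $\{1,2\}$, but it adds $1/2$ once line 3 is placed. Thus [1, Theorem A1] does not extend from one product to a sum of two. Theorem 1 shows that no other polynomial-time method recovers the exponential rate either, unless NP = RP.

### B. Effect of the number of chains and the operating budget

Table I lists the exponent $1/\gamma$ in the necessary and sufficient redundancy $\varepsilon^{-1/\gamma}$.

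**TABLE I. Optimal redundancy exponents**

| Operating budget | $D=2$ | $D=3$ | $D=4$ | $D=5$ | $D=10$ |
|---|---|---|---|---|---|
| $k=2$ | 1/2 | 1/2 | 3/4 | 1 | 9/4 |
| $k=3$ | 2/3 | 2/3 | 1 | 4/3 | 3 |
| $k=4$ | 3/4 | 3/4 | 9/8 | 3/2 | 27/8 |

The transition at $D=3$ reflects two different obstacles. With two chains, the hard instances offer a constant bonus in a small fraction of states. With four or more chains, they offer a small bonus in every state, spread over many nearly interchangeable types. At three chains, the two constructions give the same exponent.

Since $c_k$ does not depend on $D$, any fixed accuracy $\varepsilon<c_k/4$ requires redundancy exponential in $D$, unless NP = RP. These are worst-case statements over chain data with many states. The constants have not been optimized, and the bounds are not numerical predictions for the 39-bus experiments of [1].

## VII. Conclusion

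This paper determined how quickly redundant placement can bring a polynomial-time DTR guarantee to one. With one failure chain, or one operating sensor per state, the loss decreases exponentially in the redundancy $K$. For all other fixed $k$ and $D$, the optimal loss is $\Theta_{k,D}(K^{-\gamma})$, unless NP = RP. Independent rounding of the configuration relaxation attains this rate. For error measured against the baseline risk, bounded Braess effects leave the exponent unchanged.

## Appendix

### Proof of the resampling lemma

**Lemma A1.** Let $k,D\ge2$. Let $X$ be a random element of $S_{\rm L}\cup\{\bot\}$, and let $Y$ be a jointly distributed tuple of at most $k-1$ such elements. Assume that $X$ is never a line occurring in $Y$. Let $u(X)\in[-1,1]^D$, with $u(\bot)=0$, and let $b(Y)\in[0,1]^D$. For every real $M\ge1$, there is a variable $X'$, jointly distributed with $Y$, such that:

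(a) $X'$ is never a line occurring in $Y$.

(b) For every line $e$,

$$\Pr(X'=e)\le2\Pr(X=e),\qquad \Pr(X'=e\mid Y)\le2M\Pr(X=e).$$

(c) For a constant $C_1=C_1(k,D)$,

$$\mathbb E\langle u(X'),b(Y)\rangle\ge\mathbb E\langle u(X),b(Y)\rangle-C_1M^{-\sigma}.$$

**Proof:** Realize $(X,Y)$ on an interval with Lebesgue measure, so that probability mass can be split freely. We divide most outcomes into groups of mass $1/M$ and resample $X$ within each group.

*Step 1: a one-dimensional parameter.* Put $\lambda=\frac1D\sum_db_d\in[0,1]$. Where $\lambda=0$, set $X'=\bot$, at no loss. Elsewhere, $\beta=b/(D\lambda)$ is a probability vector and $\langle u,b\rangle=D\lambda\langle u,\beta\rangle$. Define

$$\tilde u=(u_d-u_D)_{d<D},\qquad \tilde\beta=(\beta_d)_{d<D},\qquad z=\tilde u+\tilde\beta\in[-2,3]^{D-1}.$$

Rescale the curve of Lemma 3 onto this cube, and choose a preimage $\tau\in[0,1]$ for each value of $z$. Let primes denote values at a second outcome. Since the coordinates of $\beta-\beta'$ sum to zero,

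$$\langle u-u',\beta-\beta'\rangle=\langle\tilde u-\tilde u',\tilde\beta-\tilde\beta'\rangle\le\tfrac14\|z-z'\|_2^2\le H|\tau-\tau'|^\sigma, \tag{9}$$

where $H$ depends only on $D$.

*Step 2: compatible outcomes.* Call a set of outcomes *compatible* if no line occurs as $X$ at one of them and in $Y$ at another. Every set of outcomes has a compatible subset containing at least a $1/(3k)$ fraction of its mass.

To see this, mark each line independently with probability $1/k$. Keep an outcome if $X$ is marked or equals $\bot$, and no line of $Y$ is marked. The kept outcomes are compatible. Each outcome is kept with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$, so some marking keeps the required mass.

*Step 3: forming groups.* Treat each class $\Omega_l=\{2^{-l-1}<\lambda\le2^{-l}\}$, for $l\ge0$, separately. Identify it with an interval $[0,\mu]$ on which $\tau$ is nondecreasing.

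For $j=1,2,\dots$, put $t_j=(3k+j-1)/M$ and continue while $t_j\le\mu$. The set

$$A_j=[0,t_j]\setminus(\Gamma_1\cup\dots\cup\Gamma_{j-1})$$

has mass $3k/M$. By Step 2, we can choose a compatible group $\Gamma_j\subseteq A_j$ of mass exactly $1/M$. When the process ends, the ungrouped mass is less than $3k/M$.

For $\omega\in\Gamma_j$, define its *delay* by $\Delta(\omega)=\tau(t_j)-\tau(\omega)\ge0$. Ungrouped outcomes have delay zero. We claim that

$$\int_{\Omega_l}\Delta\le\frac{3k}M. \tag{10}$$

Fix a level $\vartheta\in[0,1]$, and consider all outcomes $\omega\in\Gamma_j$, over all $j$, with $\tau(\omega)\le\vartheta<\tau(t_j)$. If there are any, let $j_0$ be the first index with $\tau(t_{j_0})>\vartheta$. Each such outcome precedes $t_{j_0}$ and is grouped no earlier than step $j_0$. It therefore lies in $A_{j_0}$, which has mass $3k/M$. Integrating over $\vartheta$ proves (10). As $\sigma\le1$ and $\mu\le1$, Jensen's inequality gives

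$$\int_{\Omega_l}\Delta^\sigma\le(3k/M)^\sigma. \tag{11}$$

*Step 4: resampling.* At ungrouped outcomes, set $X'=\bot$. At an outcome $\omega$ in a group $\Gamma$, draw $\omega'\in\Gamma$ with density $\lambda(\omega')/Z_\Gamma$, where $Z_\Gamma=\int_\Gamma\lambda$. Set $X'=X(\omega')$.

Compatibility gives (a). The values of $\lambda$ within a group differ by a factor of at most two, so the density is at most $2M$. Thus

$$\Pr(X'=e\mid\omega)\le2M\Pr(\{X=e\}\cap\Gamma).$$

This gives the conditional bound in (b). Integrating over the disjoint groups, each of mass $1/M$, gives the unconditional bound.

By symmetry, the contribution of $\Gamma$ to the expected loss is

$$\frac D{Z_\Gamma}\iint_{\Gamma^2}\lambda\lambda'\langle u-u',\beta\rangle
=\frac D{2Z_\Gamma}\iint_{\Gamma^2}\lambda\lambda'\langle u-u',\beta-\beta'\rangle.$$

Within a group, $|\tau-\tau'|^\sigma\le\Delta^\sigma+(\Delta')^\sigma$. By (9), the contribution is therefore at most $DH\int_\Gamma\lambda\Delta^\sigma$.

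At an ungrouped outcome, the loss is at most $D\lambda$. Using (11), the total loss on $\Omega_l$ is at most

$$D\,2^{-l}\Big(H(3k/M)^\sigma+3k/M\Big).$$

Summing over $l\ge0$ and using $M^{-1}\le M^{-\sigma}$ proves (c). $\square$

## References

[1] Q. Long, J. Liu, C. Ren, W. Yin, F. Liu, and Y. Hou, "Two-stage submodular optimization of dynamic thermal rating for risk mitigation considering placement and operation schedule," arXiv:2209.09708, 2022.

[2] E. Balkanski, B. Mirzasoleiman, A. Krause, and Y. Singer, "Learning sparse combinatorial representations via two-stage submodular maximization," in *Proc. ICML*, 2016.

[3] S. Stan, M. Zadimoghaddam, A. Krause, and A. Karbasi, "Probabilistic submodular maximization in sub-linear time," in *Proc. ICML*, 2017.

[4] R. Yang et al., "A constrained two-stage submodular maximization," *Theoret. Comput. Sci.*, vol. 853, 2021.

[5] Y. Li et al., "Two-stage submodular maximization under curvature," in *Proc. COCOA*, 2021.

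[6] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

[7] M. Feldman and A. Kuhnle, "Bicriteria submodular maximization," arXiv:2507.10248, 2025.

[8] A. Kuhnle, "Submodular ground-set pruning: Monotone tightness and a non-monotone separation," arXiv:2605.04428, 2026.

[9] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[10] D. Moshkovitz, "Parallel repetition from fortification," in *Proc. FOCS*, 2014.

[11] A. Bhangale, R. Saptharishi, G. Varma, and R. Venkat, "On fortification of projection games," arXiv:1504.05556, 2015.

[12] S. Eckstein and M. Nutz, "Convergence rates for regularized optimal transport via quantization," arXiv:2208.14391, 2022.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

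[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[16] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[17] S. Janson, "Poisson approximation for large deviations," *Random Struct. Algorithms*, vol. 1, 1990.

[18] S. C. Milne, "Peano curves and smoothness of functions," *Adv. Math.*, vol. 35, 1980.
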